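# A Short Proof of the Error Guarantees for Policy Evaluation Across Multiple Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Jung and Bellot (2024) estimate the effect of a sequential policy in a target domain from experiments run in other domains. Their main theorem writes the error as asymptotically normal terms plus products of nuisance errors. We give a short, self-contained proof from one telescoping sum and one normalization of the sampling error. We assume invariance and overlap across domains, bounded and consistent cross-fitted nuisances, and an outcome of finite variance. The same argument sharpens their finite-sample deviation bound. Each regression error is measured against the conditional mean of the *fitted* next-stage outcome, as in the original proof. With the true nested regressions that appear in the printed statement, the theorem is false already for two experiments. We give a counterexample, and we also correct the accompanying normal approximation bound.

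## 1 Introduction

A policy with several stages often has to be evaluated before any one study has tested all of it. One experiment may describe the first treatment and another the second, while the target population supplies only baseline covariates. Jung and Bellot [1] propose a double/debiased machine learning (DML) estimator for this setting. Their main result [1, Thm. 6], derived from the finite-sample guarantees in [1, Thm. 5], says that nuisance errors affect the bias only through products.

Analyses of such estimators have an algebraic part and a probabilistic part. In [1], the first chains identities between neighbouring domains. The second applies Chebyshev's inequality to each dataset and fold, merges the results by union bounds, and reaches normality through the Berry–Esseen inequality. The closest general treatment uses recursive Riesz representers and general DML theory, under continuity and conditional variance assumptions [4].

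We shorten both parts. After all expectations are moved to the target distribution, the bias is obtained from one telescoping sum. After each fold's sampling error is divided by its own realized nuisance error, the probabilistic claims all follow from one exact identity. Telescoping and the conditional variance calculation are known devices, credited in Appendix A. This note makes two contributions:

1. **Sec. 3:** We use two examples to show which statements of [1] fail as printed.

2. **Sec. 4:** We prove the main theorem for any number of experiments, in the form derived in the appendix of [1] (Thm. 2). It assumes invariance, overlap, bounded consistent fits and finite outcome variance, and the only limit theorem used is the i.i.d. central limit theorem. Under square integrability, we also prove the finite-sample guarantees, with a smaller deviation bound and a corrected normal approximation (Thm. 1).

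### 1.1 Preliminaries

We write $\mathbb E_{\mathcal D}$ for the average over a sample $\mathcal D$, and set $\mathbb E_{\mathcal D-P}:=\mathbb E_{\mathcal D}-\mathbb E_P$ and $\|f\|_P^2:=\mathbb E_P[f^2]$. These operations hold fitted functions fixed. The symbols $\Pr$ and $\mathbb E$ without a subscript refer to the randomness of all the data. The standard normal distribution function is $\Phi$.

## 2 Policy Evaluation from Several Experiments

The variables, in temporal order, are $(\mathbf C,X_1,W_1,\dots,X_m,W_m=Y)$. Define the histories by

$$H_0:=\varnothing,\qquad W_0:=\mathbf C,\qquad H_{i+1}:=(H_i,W_i,X_{i+1}).$$

Let $Q:=P^0_{\pi_0}$ be the law in the target domain when each $X_{i+1}$ is drawn from a known policy $\pi_0(\cdot\mid H_i,W_i)$. The query is $\psi_0:=\mathbb E_Q[Y]$. Samples are available from $P_0:=P^0(\mathbf C)$ and from the experiments $P_i:=P^i_{\pi_i}$, $i=1,\dots,m$.

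### 2.1 Identification

**Assumption 1 (Invariance and overlap).** *For $i=0,\dots,m$, the conditional law of $W_i$ given $H_i$ is the same under $Q$ and $P_i$. The $Q$-law of $H_i$ has a density $0<\omega_0^i<\infty$ with respect to its $P_i$-law.*

This invariance is what the adjustment criterion of [1, Def. 6] is used to supply. We condition on the full history, as the regressions in [1, Eq. (11)] do. If $Q$ is instead defined as the product of $P_0$, the policy and the kernels $P_i(W_i\mid H_i)$, invariance holds by construction. Our results therefore apply to the adjustment functional without any graphical argument. The density $\omega_0^i$ is the ratio in [1, Eq. (14)], whose denominator should be the source law.

Integrating first over $W_i$ and then over $H_i$ gives

$$\mathbb E_{P_i}[\omega_0^i\,f(H_i,W_i)]=\mathbb E_Q[f(H_i,W_i)]\tag{1}$$

for every nonnegative or $Q$-integrable $f$.

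### 2.2 Estimation

The nuisances are functions $\mu^i(H_i)$ and $\omega^i(H_i)$, $i=1,\dots,m$. The policy average of $\mu^i$, written $\check\mu^i$ in [1], is

$$\nu^i:=\int\mu^i(H_{i-1},W_{i-1},x)\,\pi_0(dx\mid H_{i-1},W_{i-1})=\mathbb E_Q[\mu^i\mid H_{i-1},W_{i-1}].\tag{2}$$

For true and fitted nuisances alike, put $\mu^{m+1}=\nu^{m+1}:=Y$, $\mu^0:=\psi_0$ and $\omega^0:=1$. All the scores then have the same form:

$$\phi^i:=\omega^i(\nu^{i+1}-\mu^i),\qquad i=0,\dots,m.$$

The true nuisances are $\omega_0^i$ and the nested regressions $\mu_0^i:=\mathbb E_{P_i}[\nu_0^{i+1}\mid H_i]$, $i=m,\dots,1$. Their scores are denoted $\phi_0^i$.

**Definition 1 (DML estimator [1, Def. 7]).** *For $i=0,\dots,m$, let $\mathcal D^i$ consist of $n_i$ i.i.d. draws from $P_i$. Split it, independently of the data, into $L\ge2$ equal folds $\mathcal D^i_\ell$. For each $\ell$, fit nuisances $(\hat\mu^i_\ell,\hat\omega^i_\ell)_{i=1}^m$ without using the folds numbered $\ell$. Set*

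$$\hat\psi:=\frac1L\sum_{\ell=1}^L\Big(\mathbb E_{\mathcal D^0_\ell}[\hat\nu^1_\ell]+\sum_{i=1}^m\mathbb E_{\mathcal D^i_\ell}\big[\hat\omega^i_\ell(\hat\nu^{i+1}_\ell-\hat\mu^i_\ell)\big]\Big).$$

We require the $\ell$-th fit to be independent of each $\mathcal D^i_\ell$, as it is when the datasets are independent. The sample sizes need not be comparable. The proof in [1] also uses equal folds, and Appendix B.3 covers rounding.

Write $\hat\phi^i_\ell$ for the fitted scores, and define

$$R_i:=\frac1L\sum_{\ell=1}^L\mathbb E_{\mathcal D^i_\ell-P_i}[\hat\phi^i_\ell],\qquad \rho_i^2:=\mathbb V_{P_i}[\phi^i_0],\qquad \delta_{i\ell}:=\|\hat\phi^i_\ell-\phi^i_0\|_{P_i},\qquad \delta_i^2:=\sum_{\ell=1}^L\delta_{i\ell}^2 .$$

Finally, define the *regression target*

$$\bar\mu^i_\ell:=\mathbb E_{P_i}[\hat\nu^{i+1}_\ell\mid H_i].$$

This is the function one estimates by regressing the fitted next-stage outcome on $H_i$. At the last stage it equals $\mu_0^m$.

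## 3 Experiments from Two Domains

The proof of [1, Lemma 1] derives the bias in terms of $\bar\mu^i_\ell$, written there as $\mu_0^i[\check\mu^{i+1}]$. The statements in [1] omit the bracket. Our first example shows that it cannot be omitted.

In both examples, $m=L=2$, the three datasets are independent and of size $n$, and $a:=n^{-1/8}$. In every domain, $C,X_1,W_1,X_2,\xi$ are independent uniform signs and $Y=C+W_1+\xi$. All policies are uniform. Hence

$$\omega_0^i=1,\qquad \mu_0^2=C+W_1,\qquad\mu_0^1=C,\qquad\psi_0=0,\qquad(\phi_0^0,\phi_0^1,\phi_0^2)=(C,W_1,\xi).$$

**Example 1 (The regression target matters).** In both folds, take $\hat\omega^1=1+aC$ and $\hat\mu^2=\mu^2_0+aC$, and let the other nuisances be exact. The fits are bounded and consistent, and the weights are positive. Every product $\|\hat\mu^i-\mu_0^i\|_{P_i}\|\hat\omega^i-\omega_0^i\|_{P_i}$ is zero. The fitted scores are $C$, $(1+aC)(W_1+aC)$ and $\xi-aC$, with means $0$, $a^2$ and $0$. Therefore

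$$\hat\psi-\psi_0-\sum_{i=0}^2R_i=n^{-1/4}.$$

So [1, Eqs. (16), (19)] fail if $\mu_0^i$ denotes the true nested regression. The target $\bar\mu^1=(1+a)C$ accounts for this bias exactly. ∎

**Example 2 (The normal approximation needs a correction).** Let all nuisances be exact except $\hat\omega^2_\ell=1+aI_\ell$. Here $I_\ell$ indicates that the first observation of $\mathcal D^0\setminus\mathcal D^0_\ell$ equals $1$.

Condition on $(I_1,I_2)$ and apply Prop. 1 below to each fold. The distribution function of $\sqrt nR_2$ is then within $O(n^{-1/2})$ of that of a centered normal with variance $\frac12\sum_\ell(1+aI_\ell)^2$. This variance is at least $1$, and it equals $(1+a)^2$ with probability $1/4$. Thus

$$\Phi(1)-\Pr(\sqrt nR_2<1)\ge\tfrac14\big\{\Phi(1)-\Phi(\tfrac1{1+a})\big\}-O(n^{-1/2}),$$

and the right side has order $n^{-1/8}$. For fixed $\epsilon$, the bound in [1, Eq. (18)] is $O(n^{-1/2})$, so it fails. Moreover, $\delta_2=0$ with probability $1/4$. Rescaling the realized errors in that bound therefore cannot repair it when $\epsilon<1/4$. ∎

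## 4 Experiments from Multiple Domains

We now state the guarantees for arbitrary $m\ge1$. The proofs are in Appendix B.

**Theorem 1 (Learning Guarantees).** *Suppose Assumption 1 holds. Suppose $\omega^i,\mu^i,\nu^{i+1},\phi^i\in L_2(P_i)$ for $i=0,\dots,m$, both for the true nuisances and almost surely for the fitted ones. Let $\epsilon\in(0,1)$. The estimator in Def. 1 satisfies the following.*

1. *Its error is*

$$\hat\psi-\psi_0=\sum_{i=0}^mR_i+\frac1L\sum_{\ell=1}^L\sum_{i=1}^m\mathbb E_{P_i}\big[(\hat\mu^i_\ell-\bar\mu^i_\ell)(\omega_0^i-\hat\omega^i_\ell)\big].\tag{3}$$

2. *With probability greater than $1-\epsilon$,*

$$\sum_{i=0}^m|R_i|\le\sqrt{\frac{2(m+1)}\epsilon\sum_{i=0}^m\frac{\rho_i^2+\delta_i^2}{n_i}}.\tag{4}$$

3. *If $\rho_i>0$ and $\kappa_i^3:=\mathbb E_{P_i}|\phi_0^i|^3<\infty$, then for every nonrandom $r>0$,*

$$\sup_x\Big|\Pr\Big(\frac{\sqrt{n_i}R_i}{\rho_i}<x\Big)-\Phi(x)\Big|\le\frac{0.4748\,\kappa_i^3}{\rho_i^3\sqrt{n_i}}+\frac r{\rho_i\sqrt{2\pi\epsilon}}+\epsilon+\Pr(\delta_i>r).\tag{5}$$

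In our notation, the deviation bound in [1, Eq. (17)] is

$$(m+1)\sqrt{2/\epsilon}\,\Big(\sqrt{\textstyle\sum_i\rho_i^2/n_i}+\sqrt{L\textstyle\sum_i\delta_i^2/n_i}\Big).$$

Eq. (4) improves it by a factor $\sqrt{m+1}$, and by a further factor $\sqrt L$ in the nuisance term. Eq. (5) replaces the false bound of Example 2. It restores the scaling and counts the probability of the exceptional events.

The main theorem follows.

**Theorem 2 (Asymptotic Error).** *Suppose Assumption 1 holds and $\mathbb E_{P_m}[Y^2]<\infty$. Fix $m$, $L$ and the distributions, and let $n:=\min_in_i\to\infty$. Suppose all $\hat\mu^i_\ell,\hat\omega^i_\ell$ are bounded in absolute value by a constant $K\ge1$ and converge to $\mu_0^i,\omega_0^i$ in $L_2(P_i)$, in probability. Then*

$$\Big|\hat\psi-\psi_0-\sum_{i=0}^mR_i\Big|\le\frac1L\sum_{\ell=1}^L\sum_{i=1}^m\|\hat\mu^i_\ell-\bar\mu^i_\ell\|_{P_i}\,\|\hat\omega^i_\ell-\omega^i_0\|_{P_i},\tag{6}$$

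*and $\sqrt{n_i}R_i$ converges in distribution to $\mathrm{Normal}(0,\rho_i^2)$ for each $i=0,\dots,m$.*

The factor $\sqrt{n_i}$ and the moment condition on $Y$ are not written in [1, Thm. 6]. The factor is needed because $R_i$ itself tends to zero. The proof in [1] uses third moments of the scores, which we do not need.

The remainder can also be bounded through the true nested regressions, once products across adjacent stages are included.

**Corollary 1 (Nested regressions).** *In Thm. 2, suppose also that $\omega_0^i\ge c>0$ for $1\le i<m$. Then, for these $i$,*

$$\|\hat\mu^i_\ell-\bar\mu^i_\ell\|_{P_i}\le\|\hat\mu^i_\ell-\mu^i_0\|_{P_i}+\sqrt{K/c}\;\|\hat\mu^{i+1}_\ell-\mu^{i+1}_0\|_{P_{i+1}}.$$

*In particular, if all nuisances converge to their true values at rate $O_P(n^{-1/4})$, then $\hat\psi-\psi_0=O_P(n^{-1/2})$.*

## 5 Conclusion

The error analysis of the multi-experiment DML estimator reduces to two identities, Eqs. (7) and (8) below. The first gives the bias and shows which regression errors enter it. The second gives the deviation bound, the normal approximation and the limit law.

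# Supplement

## A Related Work

Doubly robust estimation by sequential regression goes back to Bang and Robins [5]. Li and Luedtke [6] derive the corresponding scores when different sources supply different conditional laws. The product form of the remainder is known as the mixed bias property [7]. Longitudinal expansions for a single population, with weights built from stagewise propensities, appear in [8, 9, 10].

The closest result is that of Chernozhukov, Newey, Singh and Syrgkanis [4], who allow a different measure at each stage and treat more general functionals. Their Lemma 1 already contains the adjacent-stage products, and in our setting it is equivalent to the bias formula in (3). We claim no novelty for that formula. Their development uses a recursion for Riesz representers and errors relative to the true nested regressions. Our derivation of (3) uses neither. Their inference assumptions include mean-square continuity between consecutive domains and bounded conditional variances. Thm. 2 avoids both, because policy averaging is a contraction in $L_2(Q)$ and the outcome can be truncated.

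The telescoping in (7) is the device behind the performance difference lemma [11] and the unbiasedness of doubly robust policy evaluation [12]. Tang et al. [13] express the infinite-horizon bias as a weight error times a Bellman residual.

Comparison with the true score under cross-fitting is standard [2], and the conditional variance calculation is that of [14, Lemma 2]. It is commonly turned into a tail bound for each fold, followed by a union bound [1, 15]. We keep the normalized errors as random variables, so that (4) takes a single application of Markov's inequality. The passage to (5), including the additive $\epsilon$, follows the pattern of [3, Thm. 5.1] and [1].

## B Proofs

Thm. 2 uses only B.1.1, Eq. (8) and B.2.

### B.1 Proof for Theorem 1

#### B.1.1 Proof for Statement 1

Let $\mu$ be either the true regressions or the fitted ones. By (1) and Cauchy–Schwarz, all $\mu^i$ and $\nu^i$ are $Q$-integrable. By (1) and (2),

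$$\sum_{i=0}^m\mathbb E_{P_i}[\omega_0^i(\nu^{i+1}-\mu^i)]=\sum_{i=0}^m\mathbb E_Q[\mu^{i+1}-\mu^i]=\mathbb E_Q[Y]-\psi_0=0.\tag{7}$$

Subtract this zero from the sum of the fitted score means, and condition on $H_i$:

$$\sum_{i=0}^m\mathbb E_{P_i}[\hat\phi^i_\ell]=\sum_{i=1}^m\mathbb E_{P_i}[(\hat\omega^i_\ell-\omega_0^i)(\hat\nu^{i+1}_\ell-\hat\mu^i_\ell)]=\sum_{i=1}^m\mathbb E_{P_i}[(\hat\omega^i_\ell-\omega_0^i)(\bar\mu^i_\ell-\hat\mu^i_\ell)].$$

By definition, $\hat\psi-\psi_0-\sum_iR_i$ is the average over $\ell$ of the left side. This proves (3). ∎

#### B.1.2 Proof for Statement 2

With the convention $0/0:=0$, define

$$Z_i:=\frac{\sqrt{n_i}\,\mathbb E_{\mathcal D^i-P_i}[\phi_0^i]}{\rho_i},\qquad U_{i\ell}:=\frac{\sqrt{n_i/L}\;\mathbb E_{\mathcal D^i_\ell-P_i}[\hat\phi^i_\ell-\phi_0^i]}{\delta_{i\ell}},\qquad U_i:=\frac{\sum_\ell\delta_{i\ell}U_{i\ell}}{\sqrt L\,\delta_i}.$$

Given the $\ell$-th fit, the fold $\mathcal D^i_\ell$ is i.i.d. and $\delta_{i\ell}$ is a constant. The numerator of $U_{i\ell}$ then has mean zero and variance at most $\delta_{i\ell}^2$, so $\mathbb E[U_{i\ell}^2]\le1$. Cauchy–Schwarz gives $U_i^2\le L^{-1}\sum_\ell U_{i\ell}^2$. Writing $\hat\phi^i_\ell=\phi^i_0+(\hat\phi^i_\ell-\phi^i_0)$ in the definition of $R_i$, we obtain

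$$\sqrt{n_i}\,R_i=\rho_iZ_i+\delta_iU_i\ \text{ a.s.},\qquad\mathbb E[Z_i^2]\le1,\qquad\mathbb E[U_i^2]\le1.\tag{8}$$

By Cauchy–Schwarz again,

$$\Big(\sum_{i=0}^m|R_i|\Big)^2\le\Big(\sum_{i=0}^m\frac{\rho_i^2+\delta_i^2}{n_i}\Big)\Big(\sum_{i=0}^m(Z_i^2+U_i^2)\Big).$$

The last factor has mean at most $2(m+1)$. By Markov's inequality, it exceeds $2(m+1)/\epsilon$ with probability less than $\epsilon$. This proves (4). ∎

#### B.1.3 Proof for Statement 3

**Proposition 1 (Berry–Esseen inequality [16, Cor. 1]).** *If $\xi_1,\dots,\xi_n$ are i.i.d. with mean $0$, variance $1$ and $\mathbb E|\xi_1|^3=\beta<\infty$, then*

$$\sup_x\Big|\Pr\Big(n^{-1/2}\sum_{j=1}^n\xi_j<x\Big)-\Phi(x)\Big|\le0.4748\,\beta/\sqrt n.$$

The scores $\phi_0^i$ have mean zero: for $i\ge1$ by the definition of $\mu_0^i$, and then for $i=0$ by (7). So Prop. 1 applies to $Z_i$ with $\beta=\kappa_i^3/\rho_i^3$.

Put $t:=r/(\rho_i\sqrt\epsilon)$ and $p:=\epsilon+\Pr(\delta_i>r)$. Since $\Pr(U_i^2>1/\epsilon)\le\epsilon$, Eq. (8) gives $|\sqrt{n_i}R_i/\rho_i-Z_i|\le t$ outside an event of probability at most $p$. Therefore

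$$\Pr(Z_i<x-t)-p\le\Pr(\sqrt{n_i}R_i/\rho_i<x)\le\Pr(Z_i<x+t)+p.$$

Prop. 1 and $|\Phi(x\pm t)-\Phi(x)|\le t/\sqrt{2\pi}$ now give (5). ∎

### B.2 Proof for Theorem 2

The true nuisances are $L_2$ limits of functions bounded by $K$, so we may take versions of them bounded by $K$. The choice of versions is immaterial, since by (1) the laws of $(H_i,W_i)$ under $Q$ and $P_i$ have the same null sets. Thus Thm. 1 applies, and (6) follows from (3) by Cauchy–Schwarz.

In (8), $\rho_iZ_i$ converges to $\mathrm{Normal}(0,\rho_i^2)$ by the central limit theorem, and $U_i=O_P(1)$. It remains to show that each $\delta_{i\ell}\to0$ in probability. Drop the index $\ell$ and put $e^j:=\hat\mu^j-\mu_0^j$, so that $e^0=e^{m+1}=0$. By (1), $\|e^j\|_Q\le\sqrt K\|e^j\|_{P_j}=o_P(1)$ for $1\le j\le m$. By (2),

$$\hat\phi^i-\phi_0^i=\omega_0^i\big(\mathbb E_Q[e^{i+1}\mid H_i,W_i]-e^i\big)+(\hat\omega^i-\omega_0^i)(\hat\nu^{i+1}-\hat\mu^i).$$

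By (1) and Jensen's inequality, the first term has $L_2(P_i)$ norm at most $\sqrt K(\|e^{i+1}\|_Q+\|e^i\|_Q)=o_P(1)$.

For $i<m$, the second term has norm at most $2K\|\hat\omega^i-\omega_0^i\|_{P_i}=o_P(1)$. For $i=m$ and any $t>0$, its norm is at most

$$(K+t)\|\hat\omega^m-\omega_0^m\|_{P_m}+2K\|Y\,\mathbb 1\{|Y|>t\}\|_{P_m}.$$

Letting $n\to\infty$ and then $t\to\infty$ shows that it is also $o_P(1)$. ∎

### B.3 Proof for Corollary 1, and Two Remarks

Invariance and (2) give $\bar\mu^i-\mu_0^i=\mathbb E_Q[e^{i+1}\mid H_i]$. By (1) and Jensen's inequality,

$$c\,\|\bar\mu^i-\mu_0^i\|_{P_i}^2\le\|\bar\mu^i-\mu_0^i\|_Q^2\le\|e^{i+1}\|_Q^2\le K\|e^{i+1}\|_{P_{i+1}}^2.$$

The triangle inequality gives the stated bound. The rate follows from (6), from $\bar\mu^m=\mu_0^m$, and from $R_i=O_P(n_i^{-1/2})$. ∎

**Remark 1 (Either notion of consistency suffices).** Thm. 2 also holds if consistency of $\hat\mu^i$ means $\|\hat\mu^i-\bar\mu^i\|_{P_i}=o_P(1)$. In that case $\mu_0^m=\bar\mu^m$ is bounded by $K$, and so are its successive averages $\mu_0^i$. Also,

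$$\|e^i\|_Q\le\sqrt K\|\hat\mu^i-\bar\mu^i\|_{P_i}+\|e^{i+1}\|_Q,$$

so every $\|e^i\|_Q$ is $o_P(1)$. These are the only consequences of regression consistency used in B.2.

**Remark 2 (Rounded folds).** Suppose the folds of each dataset are nonempty and differ in size by at most one. Eq. (3) is unchanged. Replace the sample mean in $Z_i$ by the average of the fold means. Each fold has at least $n_i/(2L)$ points, so (8) holds with both second moments at most $2$. Hence (4) holds with $4(m+1)$ in place of $2(m+1)$, which still implies [1, Eq. (17)]. Each observation has weight $(1+O(1/n_i))/n_i$, so $Z_i$ changes by $o_P(1)$ and Thm. 2 is unchanged.
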